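# Estimation of ratios of normalizing constants with Metropolis kernels: a sharp entropy barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** With their optimal proposal density, ratio importance sampling and its stochastic approximation version SARIS have relative asymptotic variance at most 4, however little the two densities $p_0$ and $p_1$ overlap. This assumes exact draws from the proposal. We determine what can be achieved when the draws come from a Metropolis chain. Let $D$ be the Wasserstein distance between the law of $\log p_0$ under $p_0$ and that of $\log p_1$ under $p_1$. It is at least the difference of the two entropies. On $\mathbb R^d$, the least variance over all proposals and all Metropolis kernels with symmetric moves is $(\kappa+o(1))D^2$ as $D\to\infty$, where $\kappa=4.142\ldots$, uniformly in the densities and the dimension. For arbitrary deterministic sequences of such Metropolis steps, which need not be reversible, the variance is at least $(1.810-o(1))D^2$, provided the proposal has variance $e^{o(D)}$ under exact sampling. Here $1.810$ cannot be replaced by $1.811$. Finally, for two temperatures of one energy, the optimal SARIS proposal with any symmetric-move Metropolis kernel has variance at least that of optimal bridge sampling with independent draws, minus 12.

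## 1 Introduction

Bayes factors, likelihood ratios in latent variable models and free energy differences are all computed from a ratio of two normalizing constants. The computation is difficult when the two distributions are far apart, which is the usual situation in high dimension.

Bridge sampling (Bennett 1976; Meng and Wong 1996) uses draws from the two distributions, and its variance diverges as their overlap vanishes. Ratio importance sampling, or umbrella sampling (Torrie and Valleau 1977; Chen and Shao 1997), uses draws from a third density, called the proposal. With the best proposal its relative variance never exceeds 4, but that proposal depends on the unknown ratio. Guédon, Baey and Kuhn (2024) removed this obstacle with the SARIS algorithm, which updates the ratio and the proposal together and attains the same variance.

The theory of SARIS is developed for exact draws, while its experiments use one Metropolis step per iteration. Guédon et al. (2024, Section 5.1) note that the variance is then no longer explicit and that the best proposal may change. This leaves open whether some choice of proposal and Metropolis kernel keeps the variance bounded.

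We show that for symmetric moves this is impossible in general, and we compute the best variance to first order. It is governed by an entropy distance $D$ between the two densities. The lower bound holds for every proposal and every symmetric move, local or not. On $\mathbb R^d$, a construction matches it for every pair of densities, including the leading constant as $D\to\infty$. We also obtain lower bounds for Hamiltonian kernels and for systematic scans.

Section 2 gives the setting and reviews earlier work. Section 3 contains the main result and examines the proposals used by SARIS. Section 4 treats other kernels, Section 5 works out two Gaussian examples, and Section 6 concludes. All proofs are in the appendix.

## 2 Ratios of normalizing constants and Markov kernels

### 2.1 Statistical setting and objective

Let $\mu$ be a $\sigma$-finite Borel measure on $\mathbb R^d$. For $i\in\{0,1\}$, let $f_i\ge0$ have integral $c_i\in(0,\infty)$, let $p_i=f_i/c_i$, and let $\mathrm E_i$ denote expectation under $p_i$. The target is $r^*=c_0/c_1$. We set
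$$g=p_0-p_1,\qquad \tau=\tfrac12\int|g|\,d\mu,$$
and suppose that $\tau>0$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

A probability density $\pi$ is an *admissible proposal* if it is positive almost everywhere on $\{g\ne0\}$ and
$$\chi(\pi)=\int_{\{\pi>0\}}\frac{g^2}{\pi}\,d\mu<\infty .$$
Put $h=g/\pi$. For a stationary chain $(Z_j)$ with a $\pi$-reversible kernel $P$, define
$$v(\pi,P)=\lim_{n\to\infty}\frac1n\,\mathrm E\Big(\sum_{j=1}^n h(Z_j)\Big)^2\in[0,\infty].\tag{1}$$
For independent draws, $v=\chi(\pi)$.

The quantity (1) is the relative asymptotic variance of the method. Indeed, the ratio importance sampling estimator satisfies
$$\hat r_n=\frac{\sum_{j\le n}(f_0/\pi)(Z_j)}{\sum_{j\le n}(f_1/\pi)(Z_j)},\qquad \frac{\hat r_n}{r^*}-1=\frac{\sum_{j\le n}h(Z_j)}{\sum_{j\le n}(p_1/\pi)(Z_j)} .$$
If the chain is ergodic, $\pi>0$ on $\{p_0+p_1>0\}$ and $v<\infty$, then $\sqrt n(\hat r_n/r^*-1)$ converges to $\mathcal N(0,v)$ (Kipnis and Varadhan 1986). Under the regularity conditions of Fort (2015), the averaged SARIS iterates have the same limit, with $\pi$ and $P$ the proposal and kernel used at $r^*$. Our results concern (1) directly and do not need those conditions.

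**Assumption 1.** $P$ is a Metropolis kernel with symmetric moves. From $x$, it draws $y\sim Q(x,\cdot)$ and accepts it with probability $\min\{1,\pi(y)/\pi(x)\}$, where the measure $M(dx,dy)=\mu(dx)Q(x,dy)$ is symmetric.

For Lebesgue measure, this covers random walks with any symmetric increment law, random-scan coordinate versions of them, and volume-preserving involutions such as reflections. Both $\pi$ and $Q$ may be chosen with full knowledge of $p_0$ and $p_1$. Our objective is
$$V_{met}=\inf\{v(\pi,P):\ \pi\text{ admissible},\ P\text{ satisfies Assumption 1}\}.$$

The law of $-\log p_i(Z)$ for $Z\sim p_i$ is called the information spectrum of $p_i$ (Han 2003). Let $D$ be the Wasserstein-1 distance between the two spectra:
$$D=\int_{\mathbb R}\big|\mathrm P_0(\log p_0\le x)-\mathrm P_1(\log p_1\le x)\big|\,dx=\sup_\phi\big\{\mathrm E_0\phi(\log p_0)-\mathrm E_1\phi(\log p_1)\big\}.\tag{2}$$
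The supremum is over bounded 1-Lipschitz functions. The mean of a spectrum is the entropy, so $D$ is at least the absolute difference of the entropies when these are finite.

**Example 1 (Gaussian densities).** If $\mu$ is Lebesgue measure and $p_i=\mathcal N(m_i,\Sigma_i)$, the spectra are translates of each other. Hence $D=\frac12|\log\det\Sigma_0-\log\det\Sigma_1|$.

**Example 2 (marginal likelihood).** Let $p_1$ be a prior that is constant on its support, and let $p_0$ be the posterior. Then $D=\mathrm E_0|\log(p_0/p_1)|$, which is at least the Kullback–Leibler divergence of the posterior from the prior. The same holds for any prior if the moves are reversible with respect to it, since the prior can then be taken as $\mu$.

### 2.2 State of the art

**Exact sampling.** Let $\Psi=\int 2p_0p_1/(p_0+p_1)\,d\mu$. With equal sample sizes, optimal bridge sampling has relative variance $V_{bridge}=4(1/\Psi-1)$ (Meng and Wong 1996). Guédon et al. (2024) use the two proposals
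$$\pi^{opt}=\frac{|g|}{2\tau},\qquad \pi^{mixt}=\frac{p_0+p_1}{2}.$$
These satisfy $\chi(\pi^{opt})=4\tau^2$ and $\chi(\pi^{mixt})=4(1-\Psi)$, and the first minimizes $\chi$ (Chen and Shao 1997). Chehab et al. (2023) obtain a bounded variance by annealing along mixtures of $p_0$ and $p_1$, also with exact draws.

**Markov chain sampling.** Branchini and Elvira (2025) run random walk Metropolis on the analogue of $\pi^{opt}$ for posterior expectations. Chak et al. (2023) optimize the proposal for overdamped Langevin dynamics, explicitly in dimension one. Brown et al. (2026) bound the variance of a given chain from below through its holding probabilities.

Costs that are quadratic in an entropy are familiar for particular schemes. They appear in heuristic analyses of multicanonical and related ensembles (Berg and Neuhaus 1992; Hesselbo and Stinchcombe 1995), and in the error analysis of nested sampling (Skilling 2006).

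The closest rigorous result is that of Caracciolo, Pelissetto and Sokal (1994). They show that a Metropolis step changes $\log\pi$ by a bounded amount in mean square, and deduce a lower bound on the autocorrelation time of $\log\pi$. Their observation is our starting point. In our problem $\pi$ is free, the observable $g/\pi$ changes with it, and negative correlations may cancel very large weights. To our knowledge, neither a bound on (1) uniform over proposals and symmetric moves nor a matching construction has been given before.

## 3 Optimal variance with Metropolis kernels

### 3.1 Lower bound and matching construction

Let
$$\kappa=\min_{t>0}\frac{2(1+e^t)}{t^2}=4.142\ldots,$$
where the minimum is attained at $t_*=2.2177\ldots$

**Proposition 1.** For every admissible $\pi$ and every $P$ satisfying Assumption 1,
$$\sqrt{v(\pi,P)}\ \ge\ \sqrt\kappa\,D-C\log(2+D).$$
If $D=\infty$, then $v(\pi,P)=\infty$.

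The converse requires room in the state space for intermediate sets.

**Assumption 2.** $\mu$ is Lebesgue measure on $\mathbb R^d$.

**Proposition 2.** Suppose that Assumption 2 holds and $D<\infty$. There are an admissible $\pi$, positive on $\{p_0+p_1>0\}$, and an ergodic $P$ satisfying Assumption 1, such that
$$\sqrt{v(\pi,P)}\ \le\ \sqrt\kappa\,D+C .$$

Together these give our main result. Under Assumption 2, in every dimension and for every pair of densities with $D<\infty$,
$$\boxed{\ \sqrt\kappa\,D-C\log(2+D)\ \le\ \sqrt{V_{met}}\ \le\ \sqrt\kappa\,D+C.\ }\tag{3}$$
Moreover, $V_{met}$ is finite if and only if $D$ is finite.

**Remark 1.** The proposal in Proposition 2 is constant on each of a sequence of sets, and it drops by the factor $e^{t_*}\approx9.19$ from one set to the next. The chain only moves within a set or between consecutive sets. The construction uses full knowledge of $p_0$ and $p_1$. It shows that Proposition 1 is sharp and is not meant as a practical algorithm. Section 5.1 gives an example in which an ordinary random walk attains the order $D^2$.

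### 3.2 The proposals of the SARIS algorithm

The proposals designed for exact sampling can be much worse than (3).

**Assumption 3.** There is $\lambda>0$ such that $p_1\ge\lambda$ on $\{p_0>p_1\}$ and $p_1\le\lambda$ on $\{p_0\le p_1\}$.

This holds when $f_i=e^{-\beta_iU}$ for one energy $U$ and $\beta_0>\beta_1>0$. It also holds in Example 2.

**Proposition 3.** Under Assumptions 1 and 3, whatever the move kernel $Q$,
$$v(\pi^{opt},P)\ge V_{bridge}-12,\qquad v(\pi^{mixt},P)\ge\tfrac12V_{bridge}-6 .$$

For such pairs, these two proposals are therefore at least as sensitive to small overlap as bridge sampling with independent draws.

## 4 Extensions to other kernels

### 4.1 Langevin and Hamiltonian kernels

A *Metropolis kernel with $k$ momenta* acts on $x$ in three steps:

1. Draw $\xi$ from the standard Gaussian density $\gamma_k$ on $\mathbb R^k$.
2. Apply to $(x,\xi)$ a Metropolis step for $\pi\otimes\gamma_k$, with moves that are symmetric for the product of $\mu$ and Lebesgue measure.
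3. Discard the second component.

With $k=d$, this includes the Metropolis-adjusted Langevin algorithm. It also includes Hamiltonian Monte Carlo with any constant mass matrix, step size and number of leapfrog steps. The case $k=0$ is Assumption 1.

**Proposition 4.** Let $D_k=D/(\kappa^{-1/2}+\sqrt{k/2})$. For every admissible $\pi$ and every Metropolis kernel $P$ with $k\ge0$ momenta,
$$\sqrt{v(\pi,P)}\ \ge\ D_k-C\log(2+D_k).$$
If $D=\infty$, then $v(\pi,P)=\infty$.

### 4.2 Systematic scans

Metropolis-within-Gibbs algorithms often apply several move kernels in a fixed order, which destroys reversibility. One might hope that the chain could then cross the entropy gap without diffusing, and reach a variance of order $D$. The next result excludes this when $\chi(\pi)=e^{o(D)}$. Let
$$\kappa'=\min_{t>0}\frac{2\sinh t}{t^2}=1.8105\ldots$$

**Proposition 5.** Let $\pi$ be admissible, and let $P_1,P_2,\dots$ be any deterministic sequence of kernels satisfying Assumption 1 for $\pi$. Let $Z_0\sim\pi$ and $Z_j\sim P_j(Z_{j-1},\cdot)$. Then
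$$\liminf_{n\to\infty}\frac1n\,\mathrm E\Big(\sum_{j=1}^nh(Z_j)\Big)^2\ \ge\ \kappa'\,\big\{D-3-2\log(1+\chi(\pi))\big\}_+^2.\tag{4}$$
Conversely, for each integer $L\ge1$ there is an example on $\mathbb R$, with a scan of period 8, in which $D=L\log7$, $\chi(\pi)=2(L+1)$, and the left side of (4) equals $\frac{48}{7}L(L+1)$.

Since $48/(7\log^27)=1.8109\ldots$, the constant in (4) is optimal to within $0.03\%$. Compared with (3), a systematic scan with $\chi(\pi)=e^{o(D)}$ gains asymptotically at most the factor $\kappa/\kappa'<2.29$.

**Remark 2.** Some condition on $\chi(\pi)$ is necessary. Take $1+7^L$ disjoint unit intervals, with $p_0$ uniform on one of them, $p_1$ uniform on the others, and $\pi$ uniform on all. Arrange the intervals in a cycle and alternate its two perfect matchings. The chain then sweeps through the intervals deterministically, so the sums in (4) stay bounded. In this example $\chi(\pi)>e^D$.

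## 5 Gaussian examples and practical considerations

In this section $\mu$ is Lebesgue measure.

### 5.1 A change of scale in high dimension

**Proposition 6.** Let $p_0=\mathcal N(0,I_d)$ and $p_1=\mathcal N(0,4I_d)$.

1. As $d\to\infty$, $V_{met}\sim\kappa(\log2)^2d^2$.
2. For a suitable Gaussian mixture $\pi$, random walk Metropolis with $\mathcal N(0,I_d/d)$ increments has $v\le Cd^2$.
3. For $\pi^{opt}$ and $\pi^{mixt}$, every kernel satisfying Assumption 1 has $v\ge2(5/4)^{d/2}-8$.
4. For every admissible $\pi$, every Metropolis kernel with $d$ momenta has $v\ge\{2(\log2)^2-o(1)\}\,d$.

Under exact sampling, $\pi^{opt}$ has variance below 4 in this example. Under Metropolis sampling it is exponentially worse than the best proposal.

### 5.2 A change of location in dimension one

Guédon et al. (2024) test their method on $p_0=\mathcal N(0,1)$ and $p_1=\mathcal N(m,1)$. Here $D=0$, so by (3) the variance $V_{met}$ is bounded in $m$. This example therefore cannot reveal the entropy barrier. With Gaussian random walk moves, however, the variance is still unbounded.

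**Proposition 7.** Let $m\ge8$, and let $P_\sigma$ be the Metropolis kernel for $\pi$ with $\mathcal N(0,\sigma^2)$ increments. Then
$$\tfrac12m^{2/3}\ \le\ \inf_{\pi,\sigma}v(\pi,P_\sigma)\ \le\ Cm^{2/3}.$$
For $\pi=\pi^{opt}$ and $\pi=\pi^{mixt}$, one has $\inf_\sigma v(\pi,P_\sigma)\ge cm$.

These rates are far below that of $V_{bridge}$, which is at least $4(e^{m^2/8}-1)$. They are thus compatible with the advantage over bridge sampling observed in those experiments.

## 6 Conclusion

With exact draws, the best variance of ratio importance sampling is the squared $L^1$ distance between the two densities. With symmetric Metropolis moves on $\mathbb R^d$, it is asymptotically $\kappa$ times the squared Wasserstein distance between their information spectra. For proposals with $\chi(\pi)=e^{o(D)}$, systematic scans can improve only the constant. A bounded variance across large entropy gaps therefore needs another ingredient, such as exact conditional draws, moves with a nontrivial Jacobian, or a number of momenta of order at least $D^2$.

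Two questions remain open. We have not shown that Proposition 4 is sharp for $k\ge1$. We have also matched (4) only on one family of examples, whereas (3) holds for every pair.

## Appendix A Proofs

### A.1 Preliminaries

**Variational formulas.** Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$, and let $\mathcal E(u)=\langle u,(1-P)u\rangle$. Under Assumption 1,
$$\mathcal E(u)=\frac12\iint\min\{\pi(x),\pi(y)\}\,\{u(x)-u(y)\}^2\,M(dx,dy).$$
For reversible $P$, we have $v=\int\frac{1+\lambda}{1-\lambda}\,\nu_h(d\lambda)$, where $\nu_h$ is the spectral measure of $h$ on $[-1,1]$ (Kipnis and Varadhan 1986). Consequently, with the convention $0/0=0$,
$$v=2R-\chi(\pi),\qquad R=\int\frac{\nu_h(d\lambda)}{1-\lambda}=\sup_{u\text{ bounded}}\frac{(\int gu\,d\mu)^2}{\mathcal E(u)}.\tag{A1}$$
When $v<\infty$, we also have
$$\langle h,(1+P)h\rangle\le2v,\qquad \langle h,(1+P)u\rangle^2\le v\,\langle u,(1-P^2)u\rangle\le2v\,\mathcal E(u).\tag{A2}$$
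The first inequality uses $1-\lambda\le2$. The second is the Cauchy–Schwarz inequality for $(1+P)^{1/2}(1-P)^{-1/2}h$ and $(1-P^2)^{1/2}u$.

**Logarithmic moments.** For real $y$, we have $|y\log|y||\le1+|y|\log(1+|y|)$. If $\mathrm E|W|\le a$, then
$$\mathrm E\,|W|\log(1+|W|)\le a\log(1+\mathrm EW^2/a).\tag{A3}$$
This follows from Jensen's inequality under the law weighted by $|W|$, because the right side increases with $a$.

**Approximate additivity.** For a bounded 1-Lipschitz $\phi$ and $s\in\mathbb R$, set $\Omega_s(y)=y\,\phi(s+\log|y|)$, with $\Omega_s(0)=0$. We use the inequality of Kalton and Peck (1979) in the form
$$|\Omega_s(y+y')-\Omega_s(y)-\Omega_s(y')|\le|y|+|y'|.\tag{A4}$$
For $y,y'>0$, the left side is at most $y\log(1+y'/y)+y'\log(1+y/y')\le y+y'$. For $y>-y'>0$, apply this case to $y+y'$ and $-y'$. The remaining cases follow because $\Omega_s$ is odd.

Apply (A4) to $p_0$ and $-p_1$ with $s=0$, and integrate. Since $\Omega_0(g)=\pi\,\Omega_{\log\pi}(h)$, formula (2) gives
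$$D\le2+\sup_\phi\mathrm E\,\Omega_{\log\pi(X)}(h(X)),\qquad X\sim\pi.\tag{A5}$$

### A.2 Proof of Propositions 1 and 4

Proposition 1 is the case $k=0$ of Proposition 4, in which all momentum terms below vanish. We may assume that $v<\infty$.

Let $(X,\xi)\sim\pi\otimes\gamma_k$, and let $(Y,\xi')$ be the state after the Metropolis step. These two states are exchangeable. Write $s=\log\pi$, and use subscripts for evaluation at $X$ or $Y$. Set
$$K=\tfrac12(|\xi|^2-k),\qquad K'=\tfrac12(|\xi'|^2-k),\qquad \Delta=\log\frac{\pi(Y)\gamma_k(\xi')}{\pi(X)\gamma_k(\xi)}.$$
Then $s_Y-s_X=\Delta+K'-K$, and $\Delta=0$ after a rejection.

**Step 1: the increments of $s$.** By the definition of $\kappa$, for $a,b>0$,
$$\min(a,b)\log^2(a/b)\le\frac2\kappa(a+b).$$
Take for $a$ and $b$ the values of $\pi\otimes\gamma_k$ at the two ends of a move. Integrating against the symmetric measure of the moves gives $\mathrm E\Delta^2\le4/\kappa$. Since $\mathrm EK^2=k/2$,
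$$\{\mathrm E(s_Y-s_X)^2\}^{1/2}\le J:=2\big(\kappa^{-1/2}+\sqrt{k/2}\big).\tag{A6}$$

A move with log ratio $-t<0$ is accepted with probability $e^{-t}$. The negative part $\Delta_-$ therefore satisfies
$$\mathrm E(\Delta_-\mid X)\le1,\qquad \mathrm Ee^{\Delta_-}\le2.\tag{A7}$$
For $|\lambda|\le1/2$, we have $\mathrm Ee^{\lambda K}=e^{-\lambda k/2}(1-\lambda)^{-k/2}\le e^{k\lambda^2/2}$. Hence $\mathrm Ee^{|K|/(2\sqrt k)}\le3$ when $k\ge1$.

**Step 2: sums of two consecutive weights.** A bound on $v$ does not control $\mathrm Eh_X^2$, but it does control $\delta=h_X+h_Y$. We have $\mathrm E|h_X|\le2$, so $\mathrm E|\delta|\le4$. By (A2), $\mathrm E\delta^2=2\langle h,(1+P)h\rangle\le4v$. Then (A3) gives
$$\Lambda:=\mathrm E\,|\delta|\log(1+|\delta|)\le4\log(1+v).\tag{A8}$$

**Step 3: the increments of $s$ weighted by $|h|$.** Let $T=\Delta_-+|K|$. Exchanging the two states turns $T$ into $T'=\Delta_++|K'|$, and $|s_Y-s_X|\le T+T'$. Therefore
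$$\mathrm E\,|h_Y||s_Y-s_X|\le\mathrm E\,(|h_Y|+|h_X|)T\le2\,\mathrm E|h_X|T+\mathrm E|\delta|T.$$
Since $\mathrm E(T\mid X)\le1+\sqrt k$, the first term on the right is at most $4(1+\sqrt k)$.

For the second term, use $xy\le x\log(1+x)+e^y$, which holds for $x,y\ge0$. With the exponential moments of Step 1, it gives $\mathrm E|\delta|\Delta_-\le\Lambda+2$ and $\mathrm E|\delta||K|\le2\sqrt k(\Lambda+3)$. Thus
$$\mathrm E\,|h_Y||s_Y-s_X|\le C(1+\sqrt k)(1+\Lambda).\tag{A9}$$

**Step 4: conclusion.** Fix $\phi$ and let $u=\phi(s)$. By exchangeability, the Lipschitz property of $\phi$ and (A4),
$$\begin{aligned}
2\,\mathrm E\,\Omega_{s_X}(h_X)&=\mathrm E\{\Omega_{s_X}(h_X)+\Omega_{s_Y}(h_Y)\}\\
&\le\mathrm E\,\Omega_{s_X}(\delta)+4+\mathrm E|h_Y||s_Y-s_X|\\
&\le\mathrm E\,\delta u_X+(1+\Lambda)+4+\mathrm E|h_Y||s_Y-s_X|.
\end{aligned}$$
By (A6), $2\mathcal E(u)=\mathrm E(u_Y-u_X)^2\le J^2$. Then (A2) gives $\mathrm E\,\delta u_X=\langle h,(1+P)u\rangle\le J\sqrt v$.

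Take the supremum over $\phi$, and use (A5), (A8) and (A9):
$$2D\le J\sqrt v+C(1+\sqrt k)\log(2+v).$$
In particular, $D$ is finite. Dividing by $J$ gives $D_k\le\sqrt v+C\log(2+v)$. If $\sqrt v\ge D_k$, there is nothing to prove. Otherwise $\log(2+v)\le2\log(2+D_k)$, and the result follows. $\square$

### A.3 Proof of Proposition 2

Let $t=t_*$ and $w=\max(p_0,p_1)$, so that $|g|\le w$ and $\int w\,d\mu\le2$. We group the points according to the size of $w$. We then enlarge the groups so that the conductance between consecutive groups matches the mass of $g$ that must pass between them.

**Step 1: level sets.** For $j\in\mathbb Z$, set
$$A_j=\{e^{-(j+1)t}<w\le e^{-jt}\},\qquad F_j^0=\sum_{i\le j}\int_{A_i}g\,d\mu.$$
Let $\ell=jt$ on $A_j$. The Wasserstein distance between the laws of $\ell$ under $p_0$ and under $p_1$ is $t\sum_j|F_j^0|$.

Where $p_i>0$, we have $0\le-\log p_i-\ell\le t+\log(w/p_i)$. Jensen's inequality gives $\mathrm E_i\log(w/p_i)\le\log2$. By the triangle inequality,
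$$t\sum_j|F_j^0|\le D+2(t+\log2).$$
Define
$$\varepsilon_j=e^{-|j|t/2},\qquad b_j=|F_j^0|+\varepsilon_j,\qquad a_j=b_je^{(j+1)t}.$$
Then $b:=\sum_jb_j\le D/t+C$.

**Step 2: enlarging the sets.** Choose $0<\eta_j\le\min(1,e^{-jt})$ so small that
$$(a_{j-1}+a_j)\sqrt{\eta_j}\le2^{-|j|}\varepsilon_j/3.$$
Each set $\{w\le\eta_j\}$ has infinite Lebesgue measure. We can therefore choose, one after another, disjoint sets $G_j\subset\{w\le\eta_j\}$ with $\mu(G_j)=a_{j-1}+a_j$. Put
$$B_j=G_j\cup\Big(A_j\setminus\bigcup_iG_i\Big),\qquad F_j=\sum_{i\le j}\int_{B_i}g\,d\mu.$$
The sets $B_j$ are disjoint, have finite positive measure and cover $\{w>0\}$. Moreover $w\le e^{-jt}$ on $B_j$.

The set $\bigcup_{i\le j}B_i$ is the disjoint union of $\bigcup_{i\le j}A_i$ and the sets $G_i\cap\{w\le e^{-(j+1)t}\}$ for $i\le j$. Hence
$$|F_j-F_j^0|\le\sum_{i\le j}\mu(G_i)\min(\eta_i,e^{-jt})\le\sum_i2^{-|i|}\varepsilon_j/3=\varepsilon_j.$$
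For $j\ge0$, the second inequality uses $\min(\eta_i,e^{-jt})\le\sqrt{\eta_i}\,\varepsilon_j$ and $\varepsilon_i\le1$. For $j<0$, it uses $\eta_i\le\sqrt{\eta_i}$ and $\varepsilon_i\le\varepsilon_j$. We conclude that $|F_j|\le b_j$.

**Step 3: the proposal and the moves.** Let $\tilde\pi=e^{-jt}$ on $B_j$, and $\tilde\pi=0$ outside these sets. Since $e^{-jt}\le e^tw$ on $A_j$,
$$S:=\int\tilde\pi\,d\mu\le2e^t+\sum_je^{-jt}(a_{j-1}+a_j)=2e^t+(1+e^t)b.$$
Set $\pi=\tilde\pi/S$. As $|g|\le\tilde\pi$, we have $\int g^2/\tilde\pi\,d\mu\le2$, so $\pi$ is admissible.

From a point of $B_j$, the kernel $Q$ draws a uniform point of

- $B_{j+1}$ with probability $a_j/\mu(B_j)$,
- $B_{j-1}$ with probability $a_{j-1}/\mu(B_j)$,
- $B_j$ otherwise.

Outside the sets $B_j$, it does not move. The measure $M$ is uniform with mass $a_j$ on both $B_j\times B_{j+1}$ and $B_{j+1}\times B_j$, and it is uniform on $B_j\times B_j$. It is therefore symmetric. Since every $a_j$ is positive, the Metropolis chain is irreducible on $\{\pi>0\}$, hence ergodic.

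**Step 4: the variance.** Let $u$ be bounded, with mean $u_j$ and variance $V_j$ under the uniform law on $B_j$. Then
$$\begin{aligned}
S\,\mathcal E(u)&=\sum_jb_j\{(u_j-u_{j+1})^2+V_j+V_{j+1}\}+\sum_je^{-jt}\{\mu(B_j)-a_{j-1}-a_j\}V_j\\
&\ge\sum_jb_j(u_j-u_{j+1})^2+e^{-t}\sum_j\int_{B_j}(u-u_j)^2\,\tilde\pi\,d\mu.
\end{aligned}$$
Indeed, the total coefficient of $V_j$ is $e^{-jt}\{\mu(B_j)-(1-e^{-t})a_j\}$, and $a_j\le\mu(B_j)$.

Since $F_j\to0$ as $|j|\to\infty$, summation by parts gives
$$\int gu\,d\mu=\sum_jF_j(u_j-u_{j+1})+\sum_j\int_{B_j}g\,(u-u_j)\,d\mu.$$
By the Cauchy–Schwarz inequality, together with $|F_j|\le b_j$ and $\int g^2/\tilde\pi\,d\mu\le2$,
$$\Big(\int gu\,d\mu\Big)^2\le(b+2e^t)\,S\,\mathcal E(u).$$
Formula (A1) now gives
$$v\le2S(b+2e^t)\le2(1+e^t)(b+2e^t)^2\le\kappa(D+C)^2.\qquad\square$$

### A.4 Proof of Proposition 3

Let $A=\{p_0>p_1\}$, so that $\int_Ag\,d\mu=\tau$. By Assumption 3,
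$$\lambda\mu(A)\le\int_Ap_1\,d\mu\le\int\min(p_0,p_1)\,d\mu=1-\tau\le\Psi.$$
For any $Q$, we have $\mathcal E(\mathbf 1_A)\le\mu(A)\sup_{A^c}\pi$. On $A^c$, the proposals satisfy $\pi^{opt}\le\lambda/(2\tau)$ and $\pi^{mixt}\le\lambda$. Both have $\chi\le4$. Formula (A1) and the inequality $\tau\ge1-\Psi$ give
$$v(\pi^{opt},P)\ge\frac{4\tau^3}{\Psi}-4\ge\frac4\Psi-16,\qquad v(\pi^{mixt},P)\ge\frac{2\tau^2}{\Psi}-4\ge\frac2\Psi-8.\qquad\square$$

### A.5 Proof of Proposition 5

**The lower bound.** We use a Cramér–Rao argument, of the kind used for fluctuation–response inequalities (Dechant and Sasa 2020). The perturbation replaces $\pi$ by $\pi e^{\epsilon u}$ in the acceptance probabilities. We work directly with its score.

Fix $\phi$ and let $u=\phi(\log\pi)$, with $u=0$ where $\pi=0$. At step $j$, let $x=Z_{j-1}$ and let $y$ be the point drawn from the move kernel. Let $\alpha=\min\{1,\pi(y)/\pi(x)\}$, and let $I$ be the indicator of acceptance. Set
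$$\zeta_j=\{u(y)-u(x)\}\,\frac{I-\alpha}{1-\alpha}\quad\text{if }\alpha<1,\qquad \zeta_j=0\quad\text{otherwise}.$$
Then $N_j=u(Z_0)+\zeta_1+\dots+\zeta_j$ is a martingale.

If $\alpha=e^{-t}$ with $t>0$, the conditional variance of $\zeta_j$ is at most $t^2/(e^t-1)$. If $\alpha=0$, it is zero. Moreover,
$$\pi(x)\frac{t^2}{e^t-1}=\{\pi(x)+\pi(y)\}\frac{t^2}{2\sinh t}\le\frac{\pi(x)+\pi(y)}{\kappa'}.$$
Let $M_j$ be the symmetric measure of the $j$th move. The integral of $\pi(x)+\pi(y)$ against $M_j$ over $\{\pi(x)>\pi(y)\}$ is at most 1. Thus $\mathrm E\zeta_j^2\le1/\kappa'$, and
$$\mathrm EN_n^2\le\|u\|_\infty^2+n/\kappa'.$$

We next show that, for every bounded $f$,
$$\mathrm E\big[f(Z_j)\{u(Z_{j-1})+\zeta_j-u(Z_j)\}\big]=0.\tag{A10}$$
Moves between points of equal density contribute nothing. A pair with $\pi(x)>\pi(y)$ gives three contributions:

- An accepted move from $x$ to $y$ contributes $0$.
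- A rejected move from $x$ to $y$ contributes $-\pi(y)f(x)\{u(y)-u(x)\}$.
- The move from $y$ to $x$, which is always accepted, contributes $\pi(y)f(x)\{u(y)-u(x)\}$.

These cancel by the symmetry of $M_j$, which proves (A10).

Given $Z_{j-1}$, step $j$ is independent of the past. By induction, (A10) therefore gives $\mathrm E(N_j\mid Z_j)=u(Z_j)$. It follows that $\mathrm E\,h(Z_j)N_n=\langle h,u\rangle$ for $j\le n$. The Cauchy–Schwarz inequality yields
$$\mathrm E\Big(\sum_{j=1}^nh(Z_j)\Big)^2\ge\frac{n^2\langle h,u\rangle^2}{\|u\|_\infty^2+n/\kappa'}.$$
The left side of (4) is thus at least $\kappa'\langle h,u\rangle^2$. Finally, for $X\sim\pi$, inequality (A3) gives
$$\mathrm E\,\Omega_{\log\pi(X)}(h(X))-\langle h,u\rangle\le\mathrm E\big|h(X)\log|h(X)|\big|\le1+2\log(1+\chi(\pi)).$$
Taking the supremum over $\phi$ and using (A5) proves (4).

**The example.** The construction is a branching version of the tree-size estimator of Knuth (1975). Take the rooted tree of depth $L$ in which every internal vertex has 7 children. Identify its vertices with disjoint unit intervals. Let $p_0$ be uniform on the root and $p_1$ uniform on the leaves. Let $\pi=7^{-l}/(L+1)$ at depth $l$. Then
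$$D=L\log7,\qquad h=(L+1)(\mathbf 1_{\rm root}-\mathbf 1_{\rm leaves}),\qquad\chi(\pi)=2(L+1).$$

Colour the edges with $\mathbb Z/8\mathbb Z$ so that adjacent edges have different colours. At time $j$, the move draws a uniform point in the neighbour along the edge of colour $j\bmod8$. If there is no such edge, it draws a uniform point in the current interval. These moves are symmetric. A move to a child is accepted with probability $1/7$, and a move to the parent is always accepted.

Suppose that the chain enters a vertex from its parent along colour $i$. It then tries the colours $i+1,\dots,i+7$ in order and leaves along colour $i$. This follows by induction from the leaves, because an excursion to a child returns along the colour by which it started. Each such visit accounts for exactly 8 steps taken from the vertex. The root likewise tries each of the 8 colours once per cycle.

The pair formed by the vertex and the time modulo 8 is a finite irreducible chain. It regenerates each time the root uses its missing colour. The vertices visited during one cycle form a Galton–Watson tree with $\mathrm{Bin}(7,1/7)$ offspring, stopped at depth $L$. Its generation sizes satisfy $\mathrm E\,W_l=1$ and $\operatorname{Var}W_L=6L/7$.

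A cycle has mean length $8(L+1)$, and the sum of $h$ over it is $8(L+1)(1-W_L)$. By the regenerative formula for the asymptotic variance, the left side of (4) equals
$$\frac{64(L+1)^2\cdot6L/7}{8(L+1)}=\frac{48}{7}L(L+1).\qquad\square$$

### A.6 Proof of Proposition 6

Here $D=d\log2$, so items 1 and 4 follow from (3) and Proposition 4. Item 3 follows from Proposition 3, since $\Psi\le\int\sqrt{p_0p_1}\,d\mu=(4/5)^{d/2}$ and $v\ge0$.

For item 2, let $L=\lceil\sqrt d\,\rceil$ and $q_j=\mathcal N(0,4^{j/L}I_d)$ for $0\le j\le L$. Let $\pi$ be the average of the $q_j$. With $\epsilon=1-4^{-1/L}\le\min\{3/4,(\log4)/L\}$,
$$\int q_{j-1}^2/q_j\,d\mu=(1-\epsilon^2)^{-d/2}\le C.$$
Writing $g=\sum_{j=1}^L(q_{j-1}-q_j)$, we obtain $(\int gu\,d\mu)^2\le CL\sum_j\operatorname{Var}_{q_j}u$.

We use Theorem 1 of Andrieu et al. (2024) in the following special case. For the target $\mathcal N(0,\sigma^2I_d)$ and increments $\mathcal N(0,\varsigma^2\sigma^2I_d/d)$, the spectral gap of random walk Metropolis is at least $c\,\varsigma^2e^{-2\varsigma^2}/d$. For each $q_j$ we have $\varsigma\in[1/2,1]$, so the gap is at least $c/d$.

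As in Madras and Piccioni (1999), the Dirichlet form of a mixture dominates the mixture of the Dirichlet forms, because the minimum is concave. Hence
$$\mathcal E(u)\ge\frac{c}{(L+1)d}\sum_j\operatorname{Var}_{q_j}u.$$
Formula (A1) gives $v\le CL^2d\le Cd^2$. $\square$

### A.7 Proof of Proposition 7

Let $\varphi_\sigma$ be the density of the increments. The kernel $\min\{\pi(x),\pi(y)\}\varphi_\sigma(x-y)$ is a product of two positive semidefinite kernels. Hence $P_\sigma$ is a positive operator, and (A1) gives $R\le v\le2R$.

**Lower bound for every proposal.** Truncations of $u(x)=x$ have $\mathcal E(u)\le\sigma^2/2$, so $v\ge2m^2/\sigma^2$. The function $u=\mathbf 1_{[-1,1]}$ has $\int gu\,d\mu\ge1/2$ and $\mathcal E(u)\le2\sup\varphi_\sigma\le1/\sigma$, so $v\ge\sigma/4$. Multiplying the first bound by the square of the second gives $v^3\ge m^2/8$.

**Upper bound.** Let $L=\lfloor m^{1/3}\rfloor$ and $\sigma=m/L$, so that $4\le\sigma\le2m^{2/3}$. For $0\le j\le L$, let $I_j$ be the interval of length $\sigma$ centred at $j\sigma$, and let $u_j$ be the mean of $u$ on $I_j$. Let $\pi$ be the average of five densities: $p_0$, $p_1$, and the uniform densities on $I_0$, on $I_L$ and on $\bigcup_jI_j$.

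On $I_j\times I_{j+1}$, we have $\min\{\pi(x),\pi(y)\}\varphi_\sigma(x-y)\ge c/(L\sigma^2)$. Thus
$$(u_0-u_L)^2\le L\sum_{j<L}(u_j-u_{j+1})^2\le CL^2\mathcal E(u).$$
On $\mathbb R\times I_0$, the same kernel is at least $c\,p_0(x)e^{-x^2/16}/\sigma^2$. The Cauchy–Schwarz inequality gives
$$(\mathrm E_0u-u_0)^2=\Big(\int_{\mathbb R}\int_{I_0}\{u(x)-u(y)\}\frac{p_0(x)}{\sigma}\,dy\,dx\Big)^2\le C\sigma\,\mathcal E(u)\int p_0(x)e^{x^2/16}dx\le C\sigma\,\mathcal E(u).$$
The same bound holds for $(\mathrm E_1u-u_L)^2$. Therefore $v\le C(L^2+\sigma)\le Cm^{2/3}$.

**The two SARIS proposals.** Since $\tau\ge1/2$, both satisfy $\pi\le p_0+p_1$. Take $u=\mathbf 1_{(-\infty,m/2)}$, for which $\int gu\,d\mu=\tau$. Only pairs $x<m/2\le y$ and their transposes contribute to $\mathcal E(u)$.

If $y-x\ge m/2$, then $\varphi_\sigma(y-x)\le C/m$ for every $\sigma$. Also $\min\{\pi(x),\pi(y)\}\le\sqrt{\pi(x)\pi(y)}$ and $\int\sqrt\pi\,d\mu\le C$. These pairs contribute at most $C/m$.

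If $y-x<m/2$, one of the two points lies in $[m/4,3m/4]$. These pairs contribute at most $2\int_{m/4}^{3m/4}\pi\,d\mu\le Ce^{-m^2/32}$.

Hence $\mathcal E(u)\le C/m$, and $v\ge R\ge cm$. $\square$
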